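# Sample Size for the Solution Path of the Karush-Kuhn-Tucker System in Stochastic Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many samples are needed to continue a Karush-Kuhn-Tucker (KKT) pair of a stochastic nonlinear program along the segment from the true distribution to the empirical one. The pair is assumed to satisfy the linear independence constraint qualification and the strong second-order sufficient condition, with a local inverse of modulus $\gamma$ within radius $r$. The noise in the KKT mapping is assumed to be bounded by $\sigma$ at the pair, and to have a Jacobian that is bounded by $L$ and $M$-Lipschitz. With $m\ge2$ primal and dual variables, and $\gamma L$ above an absolute constant, the worst-case sample size is
$$\gamma^2\big(\sigma^2/r^2+L^2+\min\{M\sigma,\ mL^2\}\big)$$
up to logarithmic factors. Thus the term $(\gamma^2M\sigma)^2$ required by the Newton-Kantorovich argument can be replaced by its square root, and by nothing essentially smaller in high dimension. For sample sizes $N$ below a constant multiple of $\gamma^2M\sigma$, and dimension of order $N\ln N$, we construct a smooth problem with a strongly convex expected objective whose sample average has, with high probability, no stationary point at all.

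**Keywords** Stochastic nonlinear programming; solution path; strong regularity; sample average approximation; lower bounds

**MR(2010) Subject Classification** 90C31; 90C15

## 1. Introduction

We study the problem
$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x,P):=\int_\Xi F(x,\xi)\,\mathrm dP(\xi)\\
\text{s.t.}\quad & g_i(x,P):=\int_\Xi G_i(x,\xi)\,\mathrm dP(\xi)\le0,\quad i=1,\dots,p,
\end{aligned}\tag{1.1}
$$
where $p\ge0$ and the integrands are smooth in $x$ but need not be convex. Let $\bar z=(\bar x,\bar\lambda)$ be a KKT pair at which the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC) hold. Let $P_N$ be the empirical measure of independent samples $\xi_1,\dots,\xi_N$ from $P$, and put
$$Q_t:=(1-t)P+tP_N,\qquad 0\le t\le1.$$
How large must $N$ be for $\bar z$ to continue to a path of KKT pairs for the measures $Q_t$?

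The answer involves the dimension $m:=n+p$ and five constants, defined in Section 3. The KKT system of (1.1) has a $\gamma$-Lipschitz inverse within distance $r$ of $\bar z$. The noise in the KKT mapping is at most $\sigma$ at $\bar z$, and its Jacobian is bounded by $L$ and is $M$-Lipschitz. The closest earlier results are the following.

- Robinson [2] proved that LICQ and SSOSC imply strong regularity. King and Rockafellar [3] developed the asymptotic theory, as $N\to\infty$, for solutions of sampled generalized equations.
- Zhang, Gao and Guo [1, Theorem 3.7] obtained a solution path for all measures close to $P$ in a metric $\mathbf d_{\mathcal F}$, which compares values, gradients and Hessians uniformly in $x$. Their proof is a contraction argument on a ball around $\bar z$.
- Mei, Bai and Montanari [4] proved uniform convergence of sampled gradients and Hessians. This preserves nondegenerate stationary points of unconstrained problems once $N$ is proportional to the dimension, up to logarithms.
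- One can avoid the dimension by estimating the Hessian only at $\bar x$ and using its Lipschitz continuity. See Zhang, Duchi and Wainwright [5], and the Newton-Kantorovich form in Kuchibhotla [6, Theorem 2.2]. The sampled solution moves by about $\gamma\sigma/\sqrt N$, so this argument needs $N\gtrsim(\gamma^2M\sigma)^2$.

We show that, for $m\ge2$ and $\gamma L$ above an absolute constant, the worst-case sample size is
$$\mathcal N:=\gamma^2\Big(\frac{\sigma^2}{r^2}+L^2+\min\{M\sigma,\ mL^2\}\Big)\tag{1.2}$$
up to logarithmic factors (Theorem 4.4). The new part of the upper bound is the term $\gamma^2M\sigma$. It says that the Hessians need to be nearly constant only on the scale $\gamma\sigma/N$ of the influence of one sample. They may oscillate on the much larger scale $\gamma\sigma/\sqrt N$ of the estimation error.

The gain matters when $r\gg1/(\gamma M)$, that is, when the expectation is better behaved than the integrands. For example, smoothing a kink at scale $\tau$ typically gives $\sigma\asymp1$, $L\asymp\tau^{-1}$ and $M\asymp\tau^{-2}$. If $\gamma$ and $r$ do not deteriorate with $\tau$, then $\tau^{-2}$ samples suffice up to logarithms, in place of $\tau^{-4}$.

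Two examples, both for $\gamma L$ above an absolute constant and in dimension of order $N\ln N$, show what happens on either side of this threshold. For $N\lesssim\gamma^2M\sigma$, the sampled problem may have no KKT point anywhere (Theorem 4.5). For $N\lesssim(\gamma^2M\sigma)^2$, the path may exist while every ball around $\bar z$ that contains it also contains a second KKT point (Proposition 4.6). A contraction argument on such a ball, as in [1], therefore cannot reach (1.2).

The upper bound uses the dyadic decomposition that Feldman and Vondrák [7] and Bousquet, Klochkov and Zhivotovskiy [8] introduced for stable learning algorithms. There stability is a hypothesis. Here it must be proved together with existence, which we do by an induction over iterates in the spirit of the leave-one-out method of Ma, Wang, Chi and Chen [9]. Our last two examples use nearly orthogonal directions indexed by samples, as in Feldman [10]. The first of them also encodes the sample in a linear noise term, as in Burla and Livni [11]. Those two papers concern convex problems whose empirical minimizers exist but generalize badly.

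Section 2 recalls the tools. Section 3 constructs the path, Section 4 proves the lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbf B(z,r)$ for a closed ball, $N_K$ for the normal cone to $K$, and $\mathcal J$ for the Jacobian. We put $[N]:=\{1,\dots,N\}$. The letters $c,C,C_0$ denote positive absolute constants.

## 2. Preliminary results

Throughout, $F$ and the $G_i$ are measurable in $\xi$ and twice continuously differentiable in $x$. They and their first two derivatives are bounded on $X\times\Xi$ for every compact set $X$. For $z=(x,\lambda)\in\mathbb R^m$, define
$$
H(z,\xi):=\begin{bmatrix}\nabla_xF(x,\xi)+\mathcal J_xG(x,\xi)^T\lambda\\-G(x,\xi)\end{bmatrix},\qquad H(z,Q):=\int_\Xi H(z,\xi)\,\mathrm dQ(\xi).
$$
With $K:=\mathbb R^n\times\mathbb R^p_+$, the KKT system for the measure $Q$ is
$$0\in H(z,Q)+N_K(z).\tag{2.1}$$
A solution $z$ is *strongly regular* if $(H(\cdot,Q)+N_K)^{-1}$ has a single-valued Lipschitz localization around $(0,z)$.

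At a solution of (2.1), let $I_0$ be the set of active constraints, let $I_+:=\{i:\lambda_i>0\}$, and let $W$ be the Hessian of the Lagrangian in $x$. Put
$$V_J:=\{d:\nabla_xg_i(x,Q)^Td=0,\ i\in J\}.$$
LICQ means that the active gradients are linearly independent. SSOSC means that $W$ is positive definite on $V_{I_+}$.

**Proposition 2.1** ([2, 12, 13]) *Let $z=(x,\lambda)$ solve (2.1).*

*(i) If LICQ and SSOSC hold, then $z$ is strongly regular and $x$ is a strict local minimizer.*

*(ii) If $z$ is strongly regular, then LICQ holds, and the restrictions of the quadratic form $W$ to the spaces $V_J$, $I_+\subset J\subset I_0$, have nonzero determinants of the same sign. The determinant on $\{0\}$ is taken to be $1$.*

The next lemma expresses the invariance of Kojima's stationary index [12].

**Lemma 2.2** *Let $z(t)$, $t\in[0,1]$, be a continuous curve such that $z(t)$ is a strongly regular KKT pair for $Q_t$. If SSOSC holds at $t=0$, then LICQ and SSOSC hold for every $t$.*

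**Proof** LICQ holds by Proposition 2.1(ii). Let $\iota_J(t)$ be the number of negative eigenvalues of $W$ on $V_J$ at $z(t)$. Adding one index to $J$ changes $\iota_J(t)$ by at most one, and Proposition 2.1(ii) fixes its parity. Hence $\iota_J(t)$ has a common value $\iota(t)$ for all $J$ with $I_+(t)\subset J\subset I_0(t)$.

For $s$ near $t$, the set $J=I_+(s)$ lies between $I_+(t)$ and $I_0(t)$. The space $V_J$ and the form $W$ vary continuously, and the restricted form is nonsingular at $t$. So $\iota(s)=\iota_J(t)=\iota(t)$. Thus $\iota$ is constant and equals $\iota(0)=0$. □

**Proposition 2.3** *Let $X_1,\dots,X_k$ be independent with mean zero and $\|X_i\|\le b$, and let $u>0$.*

*(i) If the $X_i$ are vectors in $\mathbb R^m$, then $\Pr\{\|\sum_iX_i\|>b\sqrt{2ku}\}\le2e^{-u}$.*

*(ii) If they are $m\times m$ matrices or vectors in $\mathbb R^m$, then $\Pr\{\|\sum_iX_i\|>b\sqrt{8ku}\}\le2me^{-u}$.*

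Part (i) is [14, Theorem 3.5]. Part (ii) is [15, Theorem 1.3] applied to the symmetric dilations of the $X_i$.

## 3. The solution path of the sampled KKT system

Write $\mathbf B_r:=\mathbf B(\bar z,r)$, and define
$$h(z,\xi):=H(z,P)-H(z,\xi),\qquad h_N(z):=\frac1N\sum_{i=1}^Nh(z,\xi_i).$$
Then $h(z,\cdot)$ and $\mathcal Jh(z,\cdot)$ have mean zero, and $H(z,Q_t)=H(z,P)-th_N(z)$. The constants in the following assumptions are positive.

**Assumption 3.1** *LICQ and SSOSC hold at the KKT pair $\bar z$ of (1.1). For every $\eta\in\mathbf B(0,r/\gamma)$, the inclusion $\eta\in H(z,P)+N_K(z)$ has exactly one solution $T(\eta)$ in $\mathbf B_r$, and $T$ is $\gamma$-Lipschitz.*

**Assumption 3.2** *For all $\xi\in\Xi$ and $z,z'\in\mathbf B_r$,*
$$\|h(\bar z,\xi)\|\le\sigma,\qquad\|\mathcal Jh(z,\xi)\|\le L,\qquad\|\mathcal Jh(z,\xi)-\mathcal Jh(z',\xi)\|\le M\|z-z'\|.$$

By Proposition 2.1(i), the second sentence of Assumption 3.1 only names constants that exist under the first. Assumption 3.2 is a local form of the boundedness and Lipschitz conditions in [1, Assumption 3.2].

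**Definition 3.3** *A solution path is a continuous map $z:[0,1]\to\mathbf B_r$ such that $z(0)=\bar z$ and $z(t)$ is a KKT pair for $Q_t$. It is regular if LICQ and SSOSC hold at every $z(t)$ and*
$$\|z(t)-z(s)\|\le4\gamma\|h_N(\bar z)\|\,|t-s|,\qquad s,t\in[0,1].\tag{3.1}$$

The norm $\|h_N(\bar z)\|$ is at most $(\sqrt n(1+\|\bar\lambda\|_1)+\sqrt p)\,\mathbf d_{\mathcal F}(P,P_N)$, and $\mathbf d_{\mathcal F}(Q_s,Q_t)=|t-s|\,\mathbf d_{\mathcal F}(P,P_N)$. So a regular path is Lipschitz in the metric of [1].

We extend $T$ to $\mathbb R^m$ by composing it with the projection onto $\mathbf B(0,r/\gamma)$. The extension is $\gamma$-Lipschitz, takes values in $\mathbf B_r$, and satisfies $T(0)=\bar z$. Put
$$\Phi_t(z):=T(th_N(z)).$$

**Lemma 3.4** *Let Assumption 3.1 hold and let $2\gamma\|h_N(\bar z)\|<r$. Suppose that $\bar z\in Z\subset\mathbf B_r$ and that $h_N$ is $1/(2\gamma)$-Lipschitz on $Z$. Suppose also that each $\Phi_t$ has a fixed point $z(t)$ in the interior of $Z$ relative to $\mathbf B_r$. Then $z(\cdot)$ is a regular solution path.*

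**Proof** We have $z(0)=\bar z$ and $\|z(t)-\bar z\|\le\gamma\|h_N(z(t))\|$. Therefore $\|h_N(z(t))\|\le\|h_N(\bar z)\|+\frac12\|h_N(z(t))\|$, and so
$$\|h_N(z(t))\|\le2\|h_N(\bar z)\|<r/\gamma.$$
Thus the projection in $T$ is inactive, and $z(t)$ is a KKT pair for $Q_t$. It lies in the interior of $\mathbf B_r$, hence in the interior of $Z$. Moreover,
$$\|z(t)-z(s)\|\le\tfrac12\|z(t)-z(s)\|+\gamma|t-s|\,\|h_N(z(s))\|,$$
which gives (3.1).

Fix $t$. For small $\epsilon>0$ and $\|\eta\|\le\epsilon/(2\gamma)$, the map $z\mapsto T(\eta+th_N(z))$ is a $\frac12$-contraction of $\mathbf B(z(t),\epsilon)$ into itself, and the projection remains inactive. Its fixed point is the only solution of $\eta\in H(z,Q_t)+N_K(z)$ in that ball, and it is $2\gamma$-Lipschitz in $\eta$. So $z(t)$ is strongly regular, and Lemma 2.2 applies. □

The set $Z$ will be a thin tube that depends on the sample. To construct it, fix $N\ge2$ and $\delta\in(0,1)$, and put
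$$\ell:=\lceil\log_2N\rceil,\qquad\Lambda:=(\ell+3)\ln(9N)+\ln\frac m\delta,\qquad\varepsilon:=2me^{-\Lambda},\qquad A:=\frac{8\gamma\sigma\sqrt\Lambda}N.$$
We shall use the condition
$$N\ge\gamma^2\Lambda\max\{512L^2,\ 320\,\ell M\sigma\}.\tag{3.2}$$
It implies
$$L\sqrt{8\Lambda/N}\le\frac1{8\gamma},\qquad5\ell\sqrt\Lambda\,MA\le\frac1{8\gamma},\qquad LA\sqrt N\le\sigma.\tag{3.3}$$

For $I\subset[N]$ and $a,b\in\mathbf B_r$, define
$$D(a,b,\xi):=\int_0^1\mathcal Jh(a+s(b-a),\xi)\,\mathrm ds,$$
$$h_I(a):=\frac1N\sum_{i\in I}h(a,\xi_i),\qquad D_I(a,b):=\frac1N\sum_{i\in I}D(a,b,\xi_i).$$
Then $h_I(b)-h_I(a)=D_I(a,b)(b-a)$. For fixed $a,b$, the matrix $D(a,b,\xi)$ has mean zero and norm at most $L$, and
$$\|D(a,b,\xi)-D(a',b',\xi)\|\le M\max\{\|a-a'\|,\|b-b'\|\}.\tag{3.4}$$

**Definition 3.5** *A family $(a_I)_{I\subset[N]}$ of random points of $\mathbf B_r$ is $\rho$-stable if each $a_I$ is a measurable function of $(\xi_i)_{i\in I}$ and, for every pair $J\subset I$,*
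$$\Pr\big\{\|a_I-a_J\|>A\sqrt{|I\setminus J|}\big\}\le\rho.$$

The next two lemmas form a loop. Stability of the iterates makes the sampled Jacobian noise small along them, and this in turn makes the next iterate stable.

**Lemma 3.6** *Let Assumption 3.2 and (3.2) hold. If $(a_I)$ and $(b_I)$ are $\rho$-stable, then for every $I\subset[N]$,*
$$\Pr\{\|D_I(a_I,b_I)\|>1/(4\gamma)\}\le6N(\rho+\varepsilon).$$

**Proof** We may assume that $I\ne\emptyset$. Build a binary tree with root $I$ by splitting every set with at least two elements into two parts whose sizes differ by at most one. The tree has depth at most $\ell$ and at most $2N-2$ nodes other than the root. A non-root node $E$ with parent $E^+$ satisfies $|E^+\setminus E|\le2|E|$.

For $E\subset I$, put $\Delta_E(\xi):=D(a_{I\setminus E},b_{I\setminus E},\xi)$. Telescoping from each leaf to the root gives
$$
ND_I(a_I,b_I)=\sum_{i\in I}\Delta_I(\xi_i)+\sum_{E\ne I}\sum_{i\in E}(\Delta_E-\Delta_{E^+})(\xi_i)+\sum_{i\in I}(\Delta_\emptyset-\Delta_{\{i\}})(\xi_i),\tag{3.5}
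$$
where $E$ runs over the non-root nodes.

The points $a_\emptyset$ and $b_\emptyset$ are deterministic. By Proposition 2.3(ii), the first sum has norm at most $L\sqrt{8N\Lambda}$, except with probability $\varepsilon$.

Fix a non-root node $E$ and condition on $(\xi_i)_{i\notin E}$. This fixes the functions $\Delta_E$ and $\Delta_{E^+}$, so the terms $(\Delta_E-\Delta_{E^+})(\xi_i)$, $i\in E$, are independent with mean zero. By stability, except with probability $2\rho$, the conditioning variables satisfy
$$\max\{\|a_{I\setminus E}-a_{I\setminus E^+}\|,\ \|b_{I\setminus E}-b_{I\setminus E^+}\|\}\le A\sqrt{2|E|}.$$
In that case (3.4) bounds each term by $MA\sqrt{2|E|}$. Hence, except with probability $2\rho+\varepsilon$,
$$\Big\|\sum_{i\in E}(\Delta_E-\Delta_{E^+})(\xi_i)\Big\|\le MA\sqrt{2|E|}\sqrt{8|E|\Lambda}=4MA\sqrt\Lambda\,|E|.$$

Each term of the last sum in (3.5) has norm at most $MA$, except with probability $2\rho$. The exceptional probabilities add up to at most $6N(\rho+\varepsilon)$. Since $\sum_{E\ne I}|E|\le\ell N$, outside these events we obtain from (3.3) that
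$$\|D_I(a_I,b_I)\|\le L\sqrt{8\Lambda/N}+(4\ell\sqrt\Lambda+1)MA\le\frac1{4\gamma}.\qquad\square$$

For $t\in[0,1]$ and $I\subset[N]$, define
$$z_I^0(t):=\bar z,\qquad z_I^{k+1}(t):=T\big(th_I(z_I^k(t))\big).$$

**Lemma 3.7** *Let Assumptions 3.1 and 3.2 and condition (3.2) hold. For every $t$ and $k$, the family $(z_I^k(t))_I$ is $\rho_k$-stable, where $\rho_k:=((9N)^k-1)\varepsilon$.*

**Proof** We suppress $t$ and use induction on $k$. The case $k=0$ is trivial. Assume the claim for $k$, fix $J\subset I$, and put $j:=|I\setminus J|$. Then
$$\|z_I^{k+1}-z_J^{k+1}\|\le\gamma\|D_I(z_I^k,z_J^k)\|\,\|z_I^k-z_J^k\|+\gamma\|h_{I\setminus J}(z_J^k)\|.\tag{3.6}$$

The family $(z^k_{I'\cap J})_{I'\subset[N]}$ is also $\rho_k$-stable, and its member at $I'=I$ is $z_J^k$. By Lemma 3.6 and the induction hypothesis, the first term in (3.6) is at most $A\sqrt j/4$, except with probability $6N(\rho_k+\varepsilon)+\rho_k$.

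Since $z_\emptyset^k=\bar z$, we have $\|z_J^k-\bar z\|\le A\sqrt N$ except with probability $\rho_k$. In that case (3.3) gives $\|h(z_J^k,\xi)\|\le2\sigma$ for all $\xi$. Condition on $(\xi_i)_{i\in J}$ and apply Proposition 2.3(ii). Except with a further probability $\varepsilon$, the second term in (3.6) is at most
$$\frac{2\gamma\sigma\sqrt{8j\Lambda}}N=\frac{\sqrt8}4A\sqrt j.$$

As $1+\sqrt8<4$, the two terms add up to at most $A\sqrt j$. The total exceptional probability is at most $(6N+2)(\rho_k+\varepsilon)\le\rho_{k+1}$. □

**Theorem 3.8** *Let Assumptions 3.1 and 3.2 hold. Let $\delta\in(0,1)$, $N\ge2$ and $N>8\gamma^2\sigma^2r^{-2}\ln(4/\delta)$. Suppose that one of the following conditions holds:*

*(a) $N\ge\gamma^2\Lambda\max\{512L^2,\ 320\,\ell M\sigma\}$;*

*(b) $N\ge128\gamma^2L^2\,[\,m\ln(1+24\gamma^2M\sigma)+\ln(4m/\delta)\,]$.*

*Then, outside an event of probability at most $\delta$, there is a regular solution path, and*
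$$\|z(t)-\bar z\|\le4\gamma\sigma\sqrt{2\ln(4/\delta)/N},\qquad t\in[0,1].$$

**Proof** By Proposition 2.3(i), except with probability $\delta/2$,
$$\|h_N(\bar z)\|\le\sigma\sqrt{2\ln(4/\delta)/N}<r/(2\gamma).$$
In view of (3.1), it remains to find the set $Z$ of Lemma 3.4, except with probability $\delta/2$.

*Case (a).* For $j=0,\dots,N$, put $t_j:=j/N$ and $\hat z_j:=z^\ell_{[N]}(t_j)$. Note that $\hat z_0=\bar z$. Consider the inequalities
$$\big\|D_{[N]}\big(z^k_{[N]}(t_j),z^{k+1}_{[N]}(t_j)\big)\big\|\le\frac1{4\gamma},\qquad\|D_{[N]}(\hat z_j,\hat z_{j'})\|\le\frac1{4\gamma},\tag{3.7}$$
for $0\le k<\ell$ and $0\le j,j'\le N$. There are at most $8N^2$ of them. By Lemmas 3.6 and 3.7, they all hold except with probability
$$8N^2\cdot6N(9N)^\ell\varepsilon=\tfrac{96}{729}\,\delta<\delta/2.$$

Assume (3.7). The first step of each iteration has length at most $\gamma\sigma$, and each of the next $\ell$ steps is at most a quarter of the preceding one. Hence
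$$\|\Phi_{t_j}(\hat z_j)-\hat z_j\|\le4^{-\ell}\gamma\sigma\le\gamma\sigma/N,\qquad\|\hat z_j-\bar z\|\le\tfrac43\gamma\sigma.$$
The second inequality in (3.7), with $j'=0$, then gives $\|h_N(\hat z_j)\|\le2\sigma$.

Put $Z_j:=\mathbf B(\hat z_j,A)\cap\mathbf B_r$ and $Z:=\bigcup_jZ_j$. For $z,z'\in Z$, (3.3), (3.4) and (3.7) yield
$$\|D_{[N]}(z,z')\|\le\frac1{4\gamma}+MA\le\frac1{2\gamma}.$$
So $h_N$ is $1/(2\gamma)$-Lipschitz on $Z$.

Given $t$, choose $j$ with $|t-t_j|\le1/N$. For $z\in Z_j$,
$$
\begin{aligned}
\|\Phi_t(z)-\hat z_j\|&\le\|\Phi_t(z)-\Phi_t(\hat z_j)\|+\|\Phi_t(\hat z_j)-\Phi_{t_j}(\hat z_j)\|+\|\Phi_{t_j}(\hat z_j)-\hat z_j\|\\
&\le\frac A2+\frac{3\gamma\sigma}N<A.
\end{aligned}
$$
Thus $\Phi_t$ is a contraction of $Z_j$ into itself. Its fixed point is interior to $Z$ relative to $\mathbf B_r$.

*Case (b).* This is the usual covering argument, as in [4]. Let $Z:=\mathbf B(\bar z,\min\{r,3\gamma\sigma\})$. It contains a $1/(4\gamma M)$-net with at most $(1+24\gamma^2M\sigma)^m$ points. Apply Proposition 2.3(ii) with $u=N/(128\gamma^2L^2)$ at each of them. Except with probability $\delta/2$, we get $\|\mathcal Jh_N\|\le1/(4\gamma)$ on the net, and hence $\|\mathcal Jh_N\|\le1/(2\gamma)$ on $Z$. For $z\in Z$,
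$$\|\Phi_t(z)-\bar z\|\le\gamma\sigma+\tfrac12\|z-\bar z\|<3\gamma\sigma.$$
So $\Phi_t$ is a contraction of $Z$ into its interior relative to $\mathbf B_r$. □

## 4. Lower bounds for the sample size

Fix $\gamma,r,\sigma,L,M$. We call a problem *admissible* if it has the following properties:

- $\Xi$ is finite and $p=0$;
- $f(x,P)=\|x\|^2/(2\gamma)$;
- the bounds of Assumption 3.2 hold on all of $\mathbb R^n$, with $\bar z=0$.

Such a problem satisfies Assumption 3.1 for every $r$. If constraints are wanted, one can add $G_i\equiv-2r/\gamma$. To obtain the globally bounded integrands of [1], one can multiply $F$ by a smooth cutoff equal to $1$ near $\mathbf B(0,r)$. Neither change affects any conclusion inside that ball.

**Lemma 4.1** *Let a problem be admissible for the constants $(1,\sigma_0,L_0,M_0)$ in place of $(\gamma,\sigma,L,M)$. Suppose that $L_0\le\gamma L$ and $M_0\sigma_0\le\gamma^2M\sigma$. Then the integrand $\gamma^{-1}\tau^2F(x/\tau,\xi)$, with $\tau:=\gamma\sigma/\sigma_0$, is admissible for $(\gamma,\sigma,L,M)$.*

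**Proof** The three noise bounds become $\tau\sigma_0/\gamma=\sigma$, $L_0/\gamma\le L$ and $M_0/(\gamma\tau)\le M$. □

We use the Paley-Zygmund inequality in the form
$$\Pr\{Y\ge\tfrac14\mathbb EY\}\ge\tfrac9{16}(\mathbb EY)^2/\mathbb EY^2,\qquad Y\ge0.$$

**Proposition 4.2** *If $N<\gamma^2\sigma^2/(4r^2)$ or $N\le\gamma^2L^2/4$, there is an admissible problem with $n=1$ that has no solution path with probability at least $3/32$.*

**Proof** Let $\xi$ be uniform on $\{-1,1\}$, and let $\bar\xi$ be the sample mean. Since $\mathbb E(N\bar\xi^2)=1$ and $\mathbb E(N\bar\xi^2)^2\le3$, symmetry shows that $\bar\xi\ge1/(2\sqrt N)$ with probability at least $3/32$. Suppose that this occurs.

In the first case, take $F=x^2/(2\gamma)-\sigma\xi x$. The only stationary point for $P_N$ is $\gamma\sigma\bar\xi>r$.

In the second case, take $F=x^2/(2\gamma)-\xi(Lx^2/2+\sigma x)$. Stationarity for $Q_t$ reads $(1/\gamma-tL\bar\xi)x=t\sigma\bar\xi$. This has no solution at $t=1/(\gamma L\bar\xi)\le1$. □

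For the remaining term in (1.2), we force the path to fold back.

**Proposition 4.3** *Let $m\ge2$, $\gamma L\ge C_0$ and $N\le c\gamma^2\min\{M\sigma,mL^2\}$. There is an admissible problem with $n\le m$ that has no solution path with probability at least $1/15$.*

**Proof** Put $k:=\min\{N,m-1\}$ and $\kappa:=600\sqrt{N/k}$. Let $\xi=(j,\epsilon)$ be uniform on $[k]\times\{-1,1\}$. For $x=(u,y)\in\mathbb R^k\times\mathbb R$, define
$$F(x,\xi):=\tfrac12\|x\|^2-\epsilon\kappa\big[\pi ku_j+\beta(y)\arctan u_j\big],\qquad\beta(y):=\tfrac\pi2+\arctan(y-4).$$
This problem is admissible for $(1,\sigma_0,L_0,M_0)$ with $\sigma_0=2\pi\kappa k$ and $L_0=M_0=C\kappa$. Thus $M_0\sigma_0$ is an absolute multiple of $N$, and $L_0$ is an absolute multiple of $\max\{1,\sqrt{N/(m-1)}\}$. For suitable $c$ and $C_0$, Lemma 4.1 applies, so it suffices to treat this integrand.

Write the samples as $(j_i,\epsilon_i)$, and put $w_j:=N^{-1}\sum_{i:\,j_i=j}\epsilon_i$. Stationarity for $Q_t$ means
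$$u_j=t\kappa w_j\Big[\pi k+\frac{\beta(y)}{1+u_j^2}\Big]\quad(j\in[k]),\qquad q(y)=t\kappa\sum_jw_j\arctan u_j,$$
where $q(y):=y(1+(y-4)^2)$. Since $0<\beta<\pi$, the number $u_j$ equals $\pi t\kappa kw_j$ times a factor in $[1,2]$. By the concavity of $\arctan$ on $[0,\infty)$, every stationary point therefore satisfies
$$\alpha(t)\le q(y)\le2\alpha(t),\qquad\alpha(t):=t\kappa\sum_j|w_j|\arctan(\pi t\kappa k|w_j|).\tag{4.1}$$
The function $\alpha$ is nondecreasing. Also $q(1)=10$, $q(4)=4$, and $q<14$ on $(-\infty,4]$.

Suppose that $\alpha(1)\ge14$ and that a solution path exists. Then $y(0)=0$ and $y(1)>4$, so there are $t_1<t_2$ with $y(t_1)=1$ and $y(t_2)=4$. Now (4.1) gives
$$10\le2\alpha(t_1)\le2\alpha(t_2)\le8,$$
a contradiction.

It remains to estimate $\alpha(1)$. With $\mu:=N/k\ge1$, we have $\mathbb E(Nw_j)^2=\mu$ and $\mathbb E(Nw_j)^4\le\mu+3\mu^2\le4\mu^2$. Hence $|w_j|\ge1/(2\sqrt{Nk})$ with probability at least $1/8$. The number of such indices $j$ is at most $k$ and has mean at least $k/8$. So it is at least $k/16$ with probability at least $1/15$. For these indices $\pi\kappa k|w_j|\ge1$, and on this event
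$$\alpha(1)\ge\kappa\cdot\frac k{16}\cdot\frac1{2\sqrt{Nk}}\cdot\frac\pi4=\frac{600\pi}{128}>14.\qquad\square$$

Consider now all problems with $n+p\le m$ that satisfy Assumptions 3.1 and 3.2 with the given constants. Let $N^*$ be the least positive integer with this property: for every $N\ge N^*$, each of these problems has a solution path outside an event of probability at most $1/20$.

**Theorem 4.4** *There are absolute constants $c,C,C_0$ such that, for $m\ge2$ and $\gamma L\ge C_0$,*
$$c\,\mathcal N\le N^*\le C\,\mathcal N\ln^3(m+\mathcal N+\gamma^2M\sigma),$$
*where $\mathcal N$ is given by (1.2). The upper bound also holds if the path is required to be regular.*

**Proof** One of the three summands in (1.2) is at least $\mathcal N/3$. So the lower bound follows from Propositions 4.2 and 4.3.

For the upper bound, take $C_0\ge1$, so that $\mathcal N\ge1$. Let $N\ge C\mathcal N\ln^3(m+\mathcal N+\gamma^2M\sigma)$, and apply Theorem 3.8 with $\delta=1/20$. Its condition involving $r$ holds when $C$ is large. If $M\sigma\le mL^2$, then (a) holds for large $C$, because $\ell\Lambda=O(\ln^3(mN))$. Otherwise $\mathcal N\ge\gamma^2mL^2$, and (b) holds for large $C$. □

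Some lower bound on $\gamma L$ is necessary here. If $\gamma L\le1/2$, Lemma 3.4 applies with $Z=\mathbf B_r$, and $M$ plays no role.

Proposition 4.3 leaves open the possibility that the sampled problem has KKT points not connected to $\bar z$. In dimension of order $N\ln N$, even these can be excluded.

**Theorem 4.5** *Let $\gamma L\ge C_0$, $2\le N\le c\gamma^2M\sigma$ and $n\ge CN\ln N$. There is an admissible problem with $C^\infty$ integrands such that, with probability at least $1-1/(2N)$, the function $f(\cdot,P_N)$ has no stationary point in $\mathbb R^n$.*

**Proof** To every sample without repetitions we attach a narrow cone, with its tip near the minimizer of the quadratic part of the sample average. The objective will decrease along the cone of the observed sample, while the other cones will be too weak to create stationary points.

*Step 1. Encoding the sample.* Let $k:=N^3$, let $P$ be uniform on $\Xi=[k]$, and let $\mathcal A$ be the family of $N$-element subsets of $[k]$. Then $\ln|\mathcal A|\le3N\ln N$. With probability at least $1-1/(2N)$, the samples are distinct and form a set in $\mathcal A$.

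By the Johnson-Lindenstrauss lemma [16], a finite Euclidean set $E$ has a linear image in dimension $O(\ln|E|)$ in which every distance is multiplied by a factor in $[0.9,1]$. Apply this to the following points of $\mathbb R^k$: the basis vectors $e_j$, the indicator vectors $\mathbf 1_S$ for $S\in\mathcal A$, and the vectors $\mathbf 1/k$ and $N\mathbf 1/k$. Let $b_j$ be the image of $e_j-\mathbf 1/k$, and put $b_S:=\sum_{j\in S}b_j$. Then
$$\sum_{j=1}^kb_j=0,\quad\|b_j\|\le1,\quad\tfrac34\sqrt N\le\|b_S\|\le\sqrt N,\quad\|b_S-b_{S'}\|\ge1\quad(S\ne S').\tag{4.2}$$

In dimension $O(N\ln N)$ there are also unit vectors $v_S$, $S\in\mathcal A$, with $|\langle v_S,v_{S'}\rangle|\le1/2$ for $S\ne S'$. Indeed, by Hoeffding's inequality, normalized random sign vectors have this property with positive probability. We place the $b_j$ and the $v_S$ in two orthogonal subspaces of $\mathbb R^n$.

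Define
$$a_S(j):=\frac{\mathbf 1_S(j)-N^{-2}}{1-N^{-2}-(2N)^{-1}}.$$
These functions have $P$-mean zero and satisfy $|a_S|\le2$. If the sample is the set $S$, their sample means satisfy
$$\bar a_S>1,\qquad\bar a_{S'}<1\quad(S'\ne S),\tag{4.3}$$
because $|S\cap S'|\le N-1$ for $S'\ne S$.

*Step 2. One cone.* Fix an even $C^\infty$ probability density $\phi$ supported in $[-1,1]$, with second moment $\nu\in(0,1]$. Put
$$\theta(s):=\tfrac12\int(s-a)_+^2\,\phi(a)\,\mathrm da,\qquad\chi(\zeta):=\theta(1-2\zeta)/\theta(1).$$
Then $\theta=0$ on $(-\infty,-1]$, and $\theta(s)=(s^2+\nu)/2$ for $s\ge1$. Also $\theta'(s)\ge\max\{s,0\}$ by Jensen's inequality, and $\theta'(0)>0$. Hence
$$a\theta'(s)>s\qquad\text{for all }a>1,\ s\in\mathbb R.\tag{4.4}$$
The function $\chi$ is convex and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.

For $(s,w)\in\mathbb R\times\mathbb R^{n-1}$, define
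$$\Psi(s,w):=\theta(s)\chi(\zeta),\qquad\zeta:=\frac{16\|w\|^2}{s^2+\nu}.$$
Its support lies in the closed set $U:=\{s\ge-1,\ 16\|w\|^2\le s^2+\nu\}$. The gradient $\nabla_w\Psi$ is a nonpositive multiple of $w$, and $\partial_s\Psi(s,0)=\theta'(s)$.

For $s\ge1$ we have $\partial_s\Psi=s(\chi(\zeta)-\zeta\chi'(\zeta))$. Convexity gives $\chi(\zeta)-\zeta\chi'(\zeta)\le\chi(0)$, and therefore
$$0\le\partial_s\Psi(s,w)\le s\qquad(s\ge1).\tag{4.5}$$

There is an absolute constant $C_1$ that bounds the second and third derivatives of $\Psi$ everywhere in operator norm, and bounds $\|\nabla\Psi\|$ for $s\le1$. To see this, note that a derivative at one point, evaluated on at most three vectors, involves at most four dimensions of $w$. By rotation invariance we may therefore take $w\in\mathbb R^4$. The set $U\cap\{s\le1\}$ is then compact. For $s\ge1$, $\Psi$ is the restriction to $a=\sqrt\nu$ of
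$$\tfrac12(s^2+a^2)\,\chi\big(16\|w\|^2/(s^2+a^2)\big),$$
extended by zero where $s=a=0$. This function of $(s,w,a)$ is smooth away from the origin and positively homogeneous of degree two. So its second and third derivatives are bounded outside the unit ball.

*Step 3. Disjoint cones.* Let $R:=2C_1+5$ and $x_S:=Rb_S$. Using the coordinates
$$x=x_S+sv_S+w,\qquad w\perp v_S,$$
let $\Psi_S$ and $U_S$ be the corresponding copies of $\Psi$ and $U$.

The sets $U_S$ are pairwise disjoint. Suppose that $x\in U_S\cap U_{S'}$ with $S\ne S'$, and that $x$ has coordinates $(s,w)$ and $(s',w')$, where $s\ge s'$.

If $s\le1$, then $x$ is within distance $2$ of both $x_S$ and $x_{S'}$. This contradicts $\|x_S-x_{S'}\|\ge R>4$.

If $s>1$, then $|s'|\le s$ and $\|w\|,\|w'\|\le\sqrt2s/4$. Projecting the two expressions for $x$ onto the subspace containing the vectors $v_S$ gives $\|sv_S-s'v_{S'}\|\le\sqrt2s/2$. But $v_S$ is at distance at least $\sqrt3/2$ from the line through $v_{S'}$, a contradiction.

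*Step 4. The problem.* Define
$$F(x,j):=\tfrac12\|x\|^2-RN\langle b_j,x\rangle-\sum_{S\in\mathcal A}a_S(j)\Psi_S(x).$$
Then $f(x,P)=\|x\|^2/2$. At each point at most one $\Psi_S$ contributes, and the origin has $s=0$ in every coordinate system. So the problem is admissible for $(1,RN+2C_1,2C_1,2C_1)$. For suitable $c$ and $C_0$, Lemma 4.1 rescales it to the required constants.

Suppose that the sample is the set $S$. Then
$$\nabla f(x,P_N)=x-x_S-\sum_{S'\in\mathcal A}\bar a_{S'}\nabla\Psi_{S'}(x).$$
We check that this vector never vanishes.

1. If $x$ lies in none of the cones, the gradient is $x-x_S$. This is nonzero because $x_S\in U_S$.
2. If $x\in U_S$, the component orthogonal to $v_S$ is a positive multiple of $w$. When $w=0$, the component along $v_S$ is $s-\bar a_S\theta'(s)$, which is negative by (4.3) and (4.4).
3. If $x\in U_{S'}$ with $S'\ne S$ and $s\le1$, then $\|x-x_S\|\ge R-2>2C_1\ge\|\bar a_{S'}\nabla\Psi_{S'}(x)\|$.
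4. If $x\in U_{S'}$ with $S'\ne S$ and $s>1$, the component along $v_{S'}$ is $s-\bar a_{S'}\partial_s\Psi$, since $x_S-x_{S'}\perp v_{S'}$. This is positive by (4.3) and (4.5). □

Finally, we show that the Newton-Kantorovich sample size cannot be lowered if one insists on uniqueness in a ball around $\bar z$.

**Proposition 4.6** *Let $\gamma L\ge C_0$, $2\le N\le c(\gamma^2M\sigma)^2$, $n\ge CN\ln N$ and $r\ge\gamma\sigma/\sqrt N$. There is an admissible problem for which the following holds with probability at least $1-1/(2N)$. A regular solution path $z(\cdot)$ exists, and $f(\cdot,P_N)$ has a local minimizer strictly closer to $\bar z$ than $z(1)$ is.*

**Proof** Keep $b_j$, $v_S$, $a_S$ and $\chi$ from the preceding proof. Put $\psi(x):=3\chi(16\|x\|^2)$ and
$$F(x,j):=\tfrac12\|x\|^2-2\sqrt N\langle b_j,x\rangle-\sum_{S\in\mathcal A}a_S(j)\psi(x-v_S).$$
The bumps are supported in the balls $\mathbf B(v_S,1/4)$. These balls are pairwise disjoint and miss the span of the $b_j$. The problem is admissible for $(1,2\sqrt N,C,C)$, so Lemma 4.1 applies with $\tau=\gamma\sigma/(2\sqrt N)$.

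Let the sample be the set $S$, and put $y_S:=2b_S/\sqrt N$. By (4.2), $3/2\le\|y_S\|\le2$. Near the span of the $b_j$, the function $f(x,Q_t)$ equals $\frac12\|x-ty_S\|^2$ up to a constant. Hence $t\mapsto ty_S$ becomes a regular solution path after rescaling, and it stays in $\mathbf B(0,2\tau)\subset\mathbf B(0,r)$.

On $\mathbf B(v_S,1/4)$,
$$f(x,P_N)+\tfrac12\|y_S\|^2=\tfrac12\|x-y_S\|^2-\bar a_S\psi(x-v_S).$$
The right side is nonnegative on the boundary and at most $5/2-3<0$ at the center. So it has a local minimizer inside the ball, whose norm is at most $5/4<\|y_S\|$. □

## 5. Conclusions

Under Assumptions 3.1 and 3.2, with $m\ge2$ and $\gamma L$ above an absolute constant, the sample size that guarantees a solution path is (1.2) up to logarithmic factors. In high dimension the smoothness of the Hessians sets two different thresholds. Existence of the path is governed by $\gamma^2M\sigma$, while uniqueness in a surrounding ball can fail up to order $(\gamma^2M\sigma)^2$. The examples are worst-case constructions and depend on $N$. We have not determined the exact logarithmic factors or the smallest possible value of $C_0$. We also do not know whether the dimension $N\ln N$ in Theorem 4.5 can be reduced to order $N$.

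## References

[1] Liwei ZHANG, Shengzhe GAO, Shaoyan GUO. *Solution path of the perturbed Karush-Kuhn-Tucker system for stochastic nonlinear programming with inequality constraints*. J. Math. Res. Appl., 2019, **39**(3): 321–330.

[2] S. M. ROBINSON. *Strongly regular generalized equations*. Math. Oper. Res., 1980, **5**(1): 43–62.

[3] A. J. KING, R. T. ROCKAFELLAR. *Asymptotic theory for solutions in statistical estimation and stochastic programming*. Math. Oper. Res., 1993, **18**(1): 148–162.

[4] Song MEI, Yu BAI, A. MONTANARI. *The landscape of empirical risk for nonconvex losses*. Ann. Statist., 2018, **46**(6A): 2747–2774.

[5] Yuchen ZHANG, J. C. DUCHI, M. J. WAINWRIGHT. *Communication-efficient algorithms for statistical optimization*. J. Mach. Learn. Res., 2013, **14**: 3321–3363.

[6] A. K. KUCHIBHOTLA. *Deterministic inequalities for smooth M-estimators*. arXiv:1809.05172, 2018.

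[7] V. FELDMAN, J. VONDRÁK. *High probability generalization bounds for uniformly stable algorithms with nearly optimal rate*. Conference on Learning Theory, 2019.

[8] O. BOUSQUET, Y. KLOCHKOV, N. ZHIVOTOVSKIY. *Sharper bounds for uniformly stable algorithms*. Conference on Learning Theory, 2020.

[9] Cong MA, Kaizheng WANG, Yuejie CHI, Yuxin CHEN. *Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution*. Found. Comput. Math., 2020, **20**: 451–632.

[10] V. FELDMAN. *Generalization of ERM in stochastic convex optimization: the dimension strikes back*. Advances in Neural Information Processing Systems, 2016.

[11] T. BURLA, R. LIVNI. *All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension*. arXiv:2602.08350, 2026.

[12] M. KOJIMA. *Strongly stable stationary solutions in nonlinear programs*. In: Analysis and Computation of Fixed Points, Academic Press, New York, 1980: 93–138.

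[13] D. KLATTE, B. KUMMER. *Strong stability in nonlinear programming revisited*. J. Austral. Math. Soc. Ser. B, 1999, **40**: 336–352.

[14] I. PINELIS. *Optimum bounds for the distributions of martingales in Banach spaces*. Ann. Probab., 1994, **22**(4): 1679–1706.

[15] J. A. TROPP. *User-friendly tail bounds for sums of random matrices*. Found. Comput. Math., 2012, **12**(4): 389–434.

[16] W. B. JOHNSON, J. LINDENSTRAUSS. *Extensions of Lipschitz mappings into a Hilbert space*. Contemp. Math., 1984, **26**: 189–206.
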